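\documentclass[12pt,a4paper]{article}
\usepackage[left=2.5cm,right=2.5cm,bottom=3cm,top=3cm]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\DeclareMathOperator{\diver}{div}

\newtheorem{teo}{Theorem}
\newtheorem{lema}[teo]{Lemma}
\newtheorem{prop}[teo]{Proposition}
\newtheorem{rem}[teo]{Remark}

\title{Indistinguishable potentials and the limits of inference on time-homogeneous Fokker-Planck flows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, how well a time-independent Fokker-Planck potential on the $d$-dimensional torus can be recovered from $N$ deterministic trajectories that are observed exactly and densely in time. Suppose that $d\ge2$, that the drift is $\beta$-H\"older with $\beta\ge1$, that the initial density is regular but unknown, and that the velocities seen at each point span $\R^d$ with a small fixed margin. Then the minimax mean squared error is $N^{-2\beta/(d-1)}$ for the drift, and $N^{-2(\beta+1)/(d-1)}$ for the velocity field on the second half of the observation window. The lower bounds hold even under continuous observation for all time. They come from two models that differ in a small ball and coincide exactly outside it. We also show that, up to logarithms, a time step $h\lesssim N^{-1/(d-1)}$ is necessary and sufficient for the drift rate.
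\end{abstract}

\section{Introduction}

\subsection{Motivation and related work}

A diffusion in a potential $V$ can be replaced by a deterministic motion with the same marginals. Indeed, the Fokker-Planck equation (FPE)
\begin{equation}\label{FPE}
\partial_t\mu_t=\Delta\mu_t+\diver(\mu_t\nabla V)
\end{equation}
is the continuity equation of the field $v_t=-\nabla V-\nabla\log\mu_t$, whose flow is called the probability flow \citep{BV}.

\citet{MO} ask how well $v_t$ and $\nabla V$ can be estimated from $N$ particles that follow this flow and are recorded with time step $h$. They state a mean squared error (MSE) of $O(h^2+N^{-2/(d+2)})$ for the velocity. Their formal bounds for the drift, including the one for time-independent potentials, are at best of order $h^2+N^{-2/(d+4)}$. They give no lower bounds.

The closest sharp result is due to \citet{YBM}. For general time-dependent gradient fields on a cube, with spatial smoothness $s$ and exact positions, they prove that the minimax integrated squared error is $N^{-2s/d}$ plus a discretization term. Their lower bound does not apply when all the fields $v_t$ come from a single potential. In that case we prove that $d$ can be replaced by $d-1$, under a generic spanning condition, and that the exponent cannot be improved further.

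The number $d-1$ reflects the geometry of tubes around curves, as in the ``snake'' model for autonomous differential equations \citep{Sch,SS}. Our problem differs from that model in two ways. First, $v_t$ is not autonomous, and at each instant we only see $N$ points. Second, $v$ depends nonlocally on $V$. A bump added to $V$ will typically move all the particles, and exact observations detect any displacement, however small. The lower bound therefore needs a perturbation that is exactly invisible from outside its support.

Invisibility has been studied in scattering at a fixed frequency. \citet{Dev} treats the Born approximation, and \citet{BCN} treat finitely many incident and observed directions. \citet{DDFL} construct polygonal media that are transparent to finitely many plane waves. We need several frequencies at once, and H\"older bounds that stay uniform as the support shrinks. In the opposite direction, \citet{FK} prove generic uniqueness from one passive measurement. Rank conditions similar to our spanning condition give identifiability from marginals in \citet{NM} and \citet{YL}.

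Our construction borrows three classical ideas. These are the use of the Borsuk-Ulam theorem in optimal recovery \citep{DHM}, products of commuting Helmholtz operators \citep{Dev}, and the solution of underdetermined equations by a differential right inverse and a Newton iteration \citep[Section 2.3]{Gro}.

\subsection{Setting}

We work on $\Pi^d=\R^d/2\pi\Z^d$; other periods follow by scaling. Fix $T>0$ and put $I=[T/2,T]$. A \emph{model} is a pair $(V,\mu_0)$ of a time-independent potential and a positive probability density. Both are unknown. If $\mu_t$ solves \eqref{FPE}, then $u_t=\mu_te^V$ satisfies
\begin{equation}\label{back}
\partial_tu_t=L_Vu_t:=\Delta u_t-\nabla V\cdot\nabla u_t,\qquad v_t=-\nabla\phi_t,\qquad \phi_t:=\log u_t.
\end{equation}
Dividing by $u_t$ gives
\begin{equation}\label{ident}
\nabla V\cdot v=\partial_t\phi+\diver v-|v|^2.
\end{equation}
For two models, write $W=\tilde V-V$, $w=\tilde\phi-\phi$ and $D=\tilde v-v=-\nabla w$. Subtracting the two versions of \eqref{ident}, we get
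\begin{equation}\label{diff}
\nabla W\cdot v=\partial_tw+\diver D-(v+\tilde v+\nabla\tilde V)\cdot D.
\end{equation}

Let $X_t$ be the flow of $v_t$. As in \citet{MO}, the data are
\begin{equation}\label{data}
X^i_{t_j}=X_{t_j}(x_i),\qquad 1\le i\le N,\quad 0\le j\le M,
\end{equation}
where $t_j=jh$, $h=T/M$, and the $x_i$ are i.i.d.\ with law $\mu_0$. That paper also allows independent noise to be added to the difference quotients. Our lower bounds hold for randomized estimators, so they cover this variant. Our upper bound uses the exact data \eqref{data}.

\subsection{Results and organization of the paper}

In the three statements below, $d\ge2$ and $\beta\ge1$. The models have $\nabla V$ bounded in $C^\beta$ and $\nabla\log\mu_0$ bounded in Lipschitz norm. At every $x$, the vectors $v_t(x)$, $t\in I$, span $\R^d$ with a fixed, sufficiently small margin. Spanning is a generic property (Proposition \ref{prop:generic}).

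\begin{teo}[Upper bound; informal]
Up to powers of $\log N$, there are estimators with MSE at most $h^{2\beta}+N^{-2\beta/(d-1)}$ for $\nabla V$, and at most $h^{2(\beta+1)}+N^{-2(\beta+1)/(d-1)}$ for $v_t$, $t\in I$. Both bounds hold in supremum norm.
\end{teo}

The main result is that these powers of $N$ are optimal.

\begin{teo}[Lower bound; informal]
Even if the trajectories are observed exactly for all $t\ge0$, the worst-case MSE at a given point is at least $cN^{-2\beta/(d-1)}$ for $\nabla V$, and at least $cN^{-2(\beta+1)/(d-1)}$ for $v_t$, $t\in I$.
\end{teo}

The last result says how often the particles must be recorded.

\begin{teo}[Critical time step; informal]
With the data \eqref{data}, the worst-case MSE for $\nabla V(x)$ is also at least $c\,(h/(N\log N))^{2\beta/d}$. Thus, up to logarithms, the rate $N^{-2\beta/(d-1)}$ is attainable if and only if $h\lesssim N^{-1/(d-1)}$.
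\end{teo}

For such models, the smoothness assumptions of \citet{MO} correspond to $\beta=2$. The optimal rates are then $N^{-6/(d-1)}$ for the velocity and $N^{-4/(d-1)}$ for the drift, up to logarithms (Remark \ref{rem:source}). Without spanning, their $N^{-2/(d+4)}$ cannot be improved (Remark \ref{rem:eq}). We do not determine the logarithmic factors or the optimal rate for larger $h$. We make no claim of computational efficiency, and we do not treat the McKean-Vlasov model.

Section \ref{sec:cons} contains the assumptions and the estimators. The three theorems are proved in Sections \ref{sec:upper}, \ref{sec:cont} and \ref{sec:disc}. They use the regularity estimates of Section \ref{sec:reg} and the lemmas of Section \ref{sec:tech}.

\medskip\noindent\textbf{Notation.} We write $|\cdot|$ for Euclidean norms and for the distance on the torus, and $B_r$ for the open ball of radius $r$ about $0$. The standard basis is $e_1,\dots,e_d$, and the dot product is bilinear on $\mathbb C^d$. The H\"older norm is $\|\cdot\|_{C^s}$; for integer $s$ it means the $W^{s,\infty}$ norm. The Zygmund space is $C^s_*$. Positive constants $c,C$ may depend on $d$, $T$, the constants in the assumptions and fixed auxiliary choices. They never depend on $N$, $h$ or the scales $\theta,\tau,\rho$ used below.

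\section{Construction of estimators and assumptions}\label{sec:cons}

\subsection{Assumptions}

Fix $\beta\ge1$ and $K,\lambda>0$.

\subsubsection{Assumption 1}
The model satisfies $\|\nabla V\|_{C^\beta}\le K$ and $\|\nabla\log\mu_0\|_{C^1}\le K$.

\subsubsection{Assumption 2}
For all $x\in\Pi^d$ and all unit vectors $e$,
\[
\int_I(v_t(x)\cdot e)^2\,dt\ge\lambda.
\]

Let $\cP$ be the class of models that satisfy both assumptions. It is invariant under translations.

\begin{rem}\label{rem:eq}
Assumption 2 cannot be dropped. If $\mu_0=e^{-V}$, then $v=0$ and the data are just a sample from $\mu_0$. Following \citet{Sto}, take a bump $\omega$ with $\int\omega=0$ and $\nabla\omega(0)\ne0$, and add $c\theta^2\omega((\cdot-x)/\theta)$ to the uniform density. The $\chi^2$ divergence is $O(\theta^{d+4})$, while the drift at $x$ changes by order $\theta$. Both models satisfy the assumptions of \citet{MO}. Under those assumptions alone, the minimax MSE for the drift is therefore at least $cN^{-2/(d+4)}$ for every $h$. In particular, the rate $h^2+N^{-6/(d+6)}$ in their informal Theorem 2 cannot hold uniformly.
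\end{rem}

\subsection{Interpolating estimators}

Let $(\hat V,\hat\mu_0)$ be a model that satisfies Assumption 1 and whose flow sends $x_i$ to $X^i_{t_j}$ at time $t_j$, for all $i$ and $j$. One exists, since the true model qualifies. Our estimators are $\nabla\hat V$ and the velocity field $\hat v$ of this model.

The pairs $(\nabla V,\nabla\log\mu_0)$ allowed by Assumption 1 form a compact set in the uniform norm. By Lemma \ref{lem:reg}(b), the flow depends continuously on them. Hence the choice can be made measurably.

\subsection{A reference model}\label{sec:ref}

Both lower bounds are built near one solution of the heat equation. Put $n=2d$ and $f_0=1$, and let $\kappa\in(0,1/3)$. For $1\le k\le n$, define
\[
f_k(x)=\kappa_k\Big(\sin(kx_{i_k}+\alpha_k)+\sum_{i\ne i_k}\kappa^{i}\sin(kx_i)\Big).
\]
Here $x_i$ denotes the $i$th coordinate of $x$, $i_k=\lceil k/2\rceil$, $\kappa_1=\kappa$, and $\kappa_k=\kappa^2$ for $k\ge2$. The phase $\alpha_k$ is $0$ for odd $k$ and $1$ for even $k$. With $\Delta_k:=\Delta+k^2$, we have $\Delta_kf_k=0$. The reference model has $V^*=0$ and $\mu^*_t$ proportional to
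\[
u^*_t=\sum_{k=0}^ne^{-k^2t}f_k.
\]
Its velocity satisfies
\begin{equation}\label{vstar}
v^*_t(x)=-\kappa e^{-t}\cos(x_1)\,e_1+O(\kappa^2e^{-t})\quad\text{in }C^1.
\end{equation}

The functions $\cos((2i-1)s)$ and $\cos(2is+1)$ have no common zero, since $\pi$ is irrational. So for small $\kappa$, the vectors $\nabla f_k(x)$ span $\R^d$ at every $x$. The functions $e^{-k^2t}$ are linearly independent on $I$. By compactness, the reference model satisfies Assumption 2 with some constant $2\lambda_0>0$.

We fix $\kappa$ small in terms of $d,T,K$, so that in particular Assumption 1 holds with $K/2$. \emph{In all lower bounds we assume $d\ge2$ and $\lambda\le\lambda_0$.}

\section{Estimation of the vector field and the potential}\label{sec:upper}

\begin{teo}[MSE of $\hat v$ and $\nabla\hat V$]\label{teo:upper}
Suppose that Assumptions 1 and 2 hold. Let $\theta_N=((\log N)^{C_0}/N)^{1/(d-1)}$ if $d\ge2$, and $\theta_N=\exp(-N^{c_0})$ if $d=1$, for suitable constants $C_0,c_0>0$. Then, for all $N\ge2$ and $M\ge1$,
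\[
\E\sup_{t\in I}\|\hat v_t-v_t\|_\infty^2\le C(h+\theta_N)^{2(\beta+1)},\qquad
\E\|\nabla\hat V-\nabla V\|_\infty^2\le C(h+\theta_N)^{2\beta}.
\]
\end{teo}

\begin{proof}
The errors are bounded, so we may assume that $h$ and $\theta=\theta_N$ are small. Use the notation of \eqref{diff}, with the fitted model as the second model. Let $A$, $A_x$ and $A_t$ be the suprema of $|D|$, $|\nabla D|$ and $|\partial_tD|$ on $I\times\Pi^d$. By Lemma \ref{lem:interp},
\begin{equation}\label{interp}
A_x\le CA^{\beta/(\beta+1)},\qquad A_t\le CA\log^3(2+1/A).
\end{equation}

\emph{Step 1: the error along a trajectory.} Fix a particle and an interval $[t_j,t_{j+1}]\subset I$. The difference $Z$ between its fitted and true trajectories vanishes at both ends, and $\dot Z_s=D_s(X^i_s)+O(|Z_s|)$. Gronwall's inequality gives $|Z|\le ChA$. Therefore
\[
\Big|\frac1h\int_{t_j}^{t_{j+1}}D_s(X^i_s)\,ds\Big|\le ChA.
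\]
The integrand has Lipschitz constant $C(A_t+A_x)$ on $I$, and every $t\in I$ is within $h$ of such an interval. Hence
\begin{equation}\label{along}
|D_t(X^i_t)|\le Ch(A+A_t+A_x)\qquad(t\in I).
\end{equation}

\emph{Step 2: coverage.} Put $\tau=\log^{-4}(1/\theta)$. Cover $I$ by $C/\tau$ subintervals of length $\tau$, and $\Pi^d$ by $C\theta^{-d}$ balls of radius $\theta$. Let $E$ be the event that each ball is visited during each subinterval. By Lemma \ref{lem:hit} below,
\[
\PP(E^c)\le C\tau^{-1}\theta^{-d}\exp(-cN\theta^{d-1}\tau^\nu).
\]
With $C_0=4\nu+2$ and $c_0=1/(4\nu+2)$, this is $O(\theta^p)$ for every $p$.

\emph{Step 3: the velocity.} On $E$, the bound \eqref{along} implies
\[
A\le C(h+\theta)A_x+C(h+\tau)(A+A_t).
\]
Suppose that $A\ge(h+\theta)^{\beta+1}$. By \eqref{interp}, the last term is at most
\[
C\big(h\log^3(1/h)+1/\log(1/\theta)\big)A\le A/2.
\]
It follows that $A\le C(h+\theta)A^{\beta/(\beta+1)}$. So in every case $A\le C(h+\theta)^{\beta+1}$ on $E$.

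\emph{Step 4: the drift.} Fix $t\in I$. At a maximum point of $u_t$ we have $v_t=0$, so \eqref{diff} gives $|\partial_tw|\le C(A+A_x)$ there. Since $\nabla\partial_tw=-\partial_tD$, we get $|\partial_tw|\le C(A+A_x+A_t)$ everywhere. By \eqref{diff} and \eqref{interp},
\[
|\nabla W\cdot v_t|\le C(A+A_x+A_t)\le CA^{\beta/(\beta+1)}.
\]
Square this, integrate over $I$ and apply Assumption 2. We obtain $\|\nabla W\|_\infty\le C(h+\theta)^\beta$ on $E$. By Step 2, the contribution of $E^c$ to both risks is negligible.
\end{proof}

The gain of one dimension comes from the next lemma.

\begin{lema}\label{lem:hit}
Under Assumptions 1 and 2 there is a constant $\nu$ such that, for all $x\in\Pi^d$, all $\theta\le1$ and all intervals $J\subset I$ of length $\tau\le1$,
\[
\PP\big(|X^1_t-x|<\theta\text{ for some }t\in J\big)\ge c\,\theta^{d-1}\tau^\nu.
\]
\end{lema}

\begin{proof}
By Lemma \ref{lem:reg}(d), $F(t)=v_t(x)\cdot e_1$ is holomorphic and bounded in a fixed neighborhood of $I$. Assumption 2 gives $\sup_I|F|\ge c$. By Jensen's inequality, $F$ has at most $m$ zeros $z_j$ in a smaller neighborhood, for a constant $m\ge1$. The quotient $F(t)/\prod_j(t-z_j)$ is bounded and has no zeros there. Harnack's inequality then bounds its modulus from below on $I$. Hence $|F(t^*)|\ge c\tau^m$ for some $t^*\in J$.

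Let $r=c'\tau^m$ with $c'$ small, and let $J'\subset J$ be an interval of length $r$ containing $t^*$. Let $S$ be the $(d-1)$-dimensional disc with center $x$, radius $\theta r$ and normal $e_1$. A trajectory that meets $S$ during $J'$ stays within $Cr$ of $x$ throughout $J'$. As $v$ is Lipschitz on $I\times\Pi^d$, the function $v\cdot e_1$ has constant sign and modulus at least $r$ in this region. So the trajectory meets $S$ only once during $J'$. The probability of a crossing therefore equals the flux
\[
\int_{J'}\int_S\mu_t\,|v_t\cdot e_1|\ \ge\ cr^2(\theta r)^{d-1}.
\]
Take $\nu=m(d+1)$.
\end{proof}

\section{Lower bound: continuous observation}\label{sec:cont}

\subsection{Indistinguishable potentials}

\begin{teo}[Two models that agree outside a ball]\label{teo:twin}
Let $d\ge2$ and let $\delta>0$ be small enough. There is $c>0$ such that, for every $\theta\in(0,c)$, there are smooth models $(V^\pm,\mu_0^\pm)$ with the following properties.
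\begin{enumerate}
\item[(i)] $\|V^\pm\|_{C^{\beta+1}}\le\delta$, and $\|v^\pm_t-v^*_t\|_{C^\beta}+\|\partial_t(v^\pm_t-v^*_t)\|_{C^\beta}\le\delta e^{-t}$ for $t\ge0$.
\item[(ii)] Outside $B_\theta$, we have $V^+=V^-$, $\mu^+_t=\mu^-_t$ and $v^+_t=v^-_t$ for all $t\ge0$.
\item[(iii)] $\|\nabla V^+-\nabla V^-\|_\infty\ge c\theta^\beta$, and $\|v^+_t-v^-_t\|_\infty\ge c\theta^{\beta+1}$ for all $t\in I$.
\end{enumerate}
\end{teo}

We construct two Schr\"odinger operators with $n+1$ eigenfunctions that agree outside $B_\theta$. Near the origin we work with finitely many spherical harmonics, so that agreement becomes a finite set of equations. Lemma \ref{lem:glue} then extends the local solutions to the torus.

\begin{proof}
Let $\varepsilon>0$ be small in terms of $\delta$, and small enough for Lemma \ref{lem:glue}.

\emph{Step 1: truncation.} On each sphere centered at $0$, project $f_k$ onto the spherical harmonics of degree at most $\ell$. The resulting function $f^\ell_k$ is smooth and solves $\Delta_kf^\ell_k=0$ on $\R^d$. Fix $\ell$ so that $|f^\ell_k-f_k|\le\varepsilon/2$ on $B_4$ for $0\le k\le n$. By interior estimates, $\|f^\ell_k-f_k\|_{C^{\beta+1}(B_3)}\le C\varepsilon$, with $C$ independent of $\ell$.

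Let $Y_1,\dots,Y_m$ be an orthonormal basis of these harmonics. Fix a space $\mathcal Q$ of radial functions in $C^\infty_c(B_1)$ of dimension $2m(n+1)+2$.

\emph{Step 2: radial perturbations.} For $Q\in\mathcal Q$ with $\|Q\|_{L^2}=1$, put
\[
q(x)=\gamma\,\theta^{\beta-1}Q(x/\theta),
\]
where $\gamma\in(0,1)$ is chosen below. Let $\Gamma_k$ be a real radial fundamental solution of $\Delta_k$. On $B_8$ it satisfies $|\Gamma_k(x)|+|\nabla\Gamma_k(x)|\le C|x|^{1-d}$. So convolution with $\Gamma_k$ or $\nabla\Gamma_k$ maps $L^\infty(B_\theta)$ to $L^\infty(B_4)$ with norm at most $C\theta$. For small $\theta$, a Neumann series therefore solves
\[
G^q_k=f^\ell_k+\Gamma_k*(qG^q_k).
\]
The solution is smooth, depends continuously on $Q$, and satisfies $\Delta_kG^q_k=qG^q_k$.

The function $z=G^q_k-f^\ell_k$ obeys $|z|\le C\gamma\theta^\beta$ on $B_4$. From $\nabla^jz=\nabla\Gamma_k*\nabla^{j-1}(qG^q_k)$ and induction, we get $|\nabla^jz|\le C_j\gamma\theta^{\beta+1-j}$ for $j\ge1$. By interpolation, $\|z\|_{C^{\beta+1}(B_4)}\le C\gamma$. Fix $\gamma$, independently of $\theta$, so that this is at most $\varepsilon/2$.

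\emph{Step 3: equal exteriors.} Multiplication and convolution by radial functions preserve the degree of spherical harmonics. Hence
\[
G^q_k(x)=\sum_{j=1}^ma_{k,j}(|x|)\,Y_j(x/|x|).
\]
On $(\theta,4)$, each $a_{k,j}$ solves a linear second-order ordinary differential equation that does not involve $q$. It is determined there by $a_{k,j}(1)$ and $a_{k,j}'(1)$. These values, together with $\int_{B_\theta}(G_0^q)^2$, define a continuous map from the unit sphere of $\mathcal Q$ to $\R^{2m(n+1)+1}$. By the Borsuk-Ulam theorem, some $Q$ and $-Q$ have the same image. For this $Q$,
\begin{equation}\label{BU}
G^q_k=G^{-q}_k\ \text{ on }B_4\setminus B_\theta\quad(0\le k\le n),\qquad\int_{B_\theta}(G_0^q)^2=\int_{B_\theta}(G_0^{-q})^2.
\end{equation}

\emph{Step 4: extension to the torus.} Apply Lemma \ref{lem:glue} to the common exterior functions in \eqref{BU}. Define $g^\pm_k$ to be $G_k^{\pm q}$ on $B_{1/2}$, the function given by that lemma on $B_{5/2}\setminus B_{1/2}$, and $f_k$ on the rest of $\Pi^d$. Then $g^+_k=g^-_k$ outside $B_\theta$, and
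\[
\Delta_kg^\pm_k=q^\pm g^\pm_k\ \text{ on }\Pi^d,\qquad\|g^\pm_k-f_k\|_{C^{\beta+1}}\le C\varepsilon.
\]
Here $C$ does not depend on $\varepsilon$. The potentials $q^\pm$ are smooth, do not depend on $k$, and equal $\pm q$ on $B_{1/2}$. Since $g_0^\pm$ is close to $1$, we can set
\[
V^\pm=-2\log g_0^\pm,\qquad\mu_t^\pm=\frac{g_0^\pm\sum_{k=0}^ne^{-k^2t}g^\pm_k}{\int(g_0^\pm)^2}.
\]
Dropping the signs, we compute
\[
L_V(g_k/g_0)=g_0^{-2}(g_0\Delta g_k-g_k\Delta g_0)=-k^2g_k/g_0.
\]
So $\mu_te^V$ solves \eqref{back}. The function $\mu_t$ is positive for small $\varepsilon$. It has mass one, because $g_k$ is orthogonal to $g_0$ for $k\ge1$. Property (i) follows by taking $\varepsilon$ small. By \eqref{BU} the two denominators are equal, which gives (ii). Since $\nabla\log\mu_0=-v_0-\nabla V$, both models satisfy Assumption 1.

\emph{Step 5: separation.} The difference $W=V^+-V^-$ vanishes outside $B_\theta$. On $B_{1/2}$ we have $\pm q=\frac14|\nabla V^\pm|^2-\frac12\Delta V^\pm$. Subtract these two equations, multiply by $2q$ and integrate by parts:
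\[
4\gamma^2\theta^{2\beta-2+d}=4\int q^2=-\int W\diver\Big(\nabla q+\frac q2(\nabla V^++\nabla V^-)\Big)\le C\|W\|_\infty\theta^{\beta-3+d}.
\]
Thus $\|W\|_\infty\ge c\theta^{\beta+1}$.

Fix $t\in I$. By \eqref{vstar} and (i), $v^-_t\cdot e_1\le-c$ on $B_\theta$. So the integral curves of the frozen field $v_t^-$ leave $B_\theta$ within time $C\theta$. Integrating $\nabla W$ along them gives
\[
\|\nabla W\cdot v^-_t\|_\infty\ge c\theta^\beta,
\]
which proves the first half of (iii).

For the second half, apply \eqref{diff} to the two models. The function $\partial_tw$ is bounded in $C^{\beta+1}$ and vanishes outside $B_\theta$, so it is $O(\theta^{\beta+1})$. For small $\theta$, Lemma \ref{lem:interp} now gives
\[
c\theta^\beta\le C\|D_t\|_{C^1}\le C\|D_t\|_\infty^{\beta/(\beta+1)}.\qedhere
\]
\end{proof}

\subsection{Minimax lower bound}

\begin{teo}[Lower bound in $N$]\label{teo:lower}
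Let $d\ge2$ and $\lambda\le\lambda_0$, and fix $x\in\Pi^d$ and $t\in I$. For all large $N$, every possibly randomized estimator $\hat b$ based on the full paths $(X^i_s)_{s\ge0}$, $1\le i\le N$, satisfies
\[
\sup_{\cP}\E|\hat b-\nabla V(x)|^2\ge cN^{-\frac{2\beta}{d-1}},\qquad
\sup_{\cP}\E|\hat b-v_t(x)|^2\ge cN^{-\frac{2(\beta+1)}{d-1}}.
\]
\end{teo}

\begin{proof}
For small $\delta$, the models of Theorem \ref{teo:twin} belong to $\cP$, by (i). By (ii) and uniqueness of trajectories, their path laws agree on the set of paths that avoid $\overline B_\theta$.

Take a cutoff $0\le\chi\le1$ that equals $1$ on $\overline B_\theta$, is supported in $B_{2\theta}$, and has $|\nabla\chi|\le C/\theta$. A path that meets $\overline B_\theta$ satisfies
\[
1\le\chi(X_0)+\int_0^\infty|\nabla\chi(X_s)|\,|v_s(X_s)|\,ds.
\]
Since $\mu^\pm_s\le C$ and $|v^\pm_s|\le Ce^{-s}$, the right side has expectation at most $C\theta^{d-1}$. So the total variation distance between the two laws of the data is at most $CN\theta^{d-1}$. This is at most $1/2$ for $\theta=cN^{-1/(d-1)}$.

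Translate both models so that the relevant supremum in (iii) is attained at $x$. Le Cam's two-point inequality \citep[Theorem 2.2]{Tsy} gives both claims.
\end{proof}

\begin{rem}\label{rem:source}
\citet{MO} assume that $v$ is Lipschitz in space and time, and that the first and second spatial derivatives of $v$, $\diver v$ and $\log\mu_0$ are bounded. For time-independent $V$, this gives our Assumption 1 with $\beta=1$. If our Assumption 2 also holds, then \eqref{ident} yields
\[
\nabla V=\Big(\int_Ivv^\top dt\Big)^{-1}\int_I(\partial_t\phi+\diver v-|v|^2)\,v\,dt.
\]
By Lemma \ref{lem:reg}(d), the right side is bounded in $C^2$, so we may take $\beta=2$. Conversely, by (i) and \eqref{ident}, the models of Theorem \ref{teo:twin} with $\beta=2$ satisfy their assumptions uniformly in $\theta$. So for $d\ge2$, small $\lambda$ and $h\le N^{-1/(d-1)}$, the minimax rates over such models are $N^{-6/(d-1)}$ for $v_t(x)$, $t\in I$, and $N^{-4/(d-1)}$ for $\nabla V(x)$, up to logarithms.
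\end{rem}

\section{Lower bound: discrete observation}\label{sec:disc}

\begin{teo}[Lower bound in $h$]\label{teo:step}
Let $d\ge2$ and $\lambda\le\lambda_0$, and fix $x\in\Pi^d$. For all large $N$ and all $M\ge1$, every possibly randomized estimator $\hat b$ based on \eqref{data} satisfies
\[
\sup_{\cP}\E|\hat b-\nabla V(x)|^2\ge c\Big(\frac{h}{N\log N}\Big)^{2\beta/d}.
\]
\end{teo}

A real number observed exactly can carry any amount of information, so counting the observations is not enough. We add a very small random term to the potential and show that it acts like observation noise. Each position then carries only $O(\log N)$ bits about the rest of the potential.

Let $\cV$ be the set of smooth $V$ with $\|V\|_{C^{\beta+1}}\le\delta$. We pair each of them with $\mu_0\propto u_0^*e^{-V}$, so that $v_0=v_0^*$. By Lemma \ref{lem:reg}(b), we can fix $\delta$ so that these models belong to $\cP$ and $\|v_t-v^*_t\|_{C^1}\le\kappa^2$ on $[0,T]$.

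Fix $\chi\in C_c^\infty(\R^d)$ with $\chi=1$ on $B_{2d}$. For small $\rho$, $y\in\Pi^d$ and $1\le l\le d$, define
\begin{equation}\label{psi}
\psi_{y,l}(z)=\big((z-y)\cdot e_l\big)\,\chi\big((z-y)/\rho\big).
\end{equation}
Then $|\nabla^j\psi_{y,l}|\le C_j\rho^{1-j}$, and $\nabla\psi_{y,l}=e_l$ within distance $2d\rho$ of $y$.

\begin{proof}[Proof of Theorem \ref{teo:step}]
If $M>N$, the claim follows from Theorem \ref{teo:lower}, because $2/d\ge1/(d-1)$. So assume $M\le N$, and put
\[
m=dNM,\qquad\theta=(C_1m\log N)^{-1/d},\qquad\rho=2\pi N^{-40},\qquad\sigma=\rho^{\beta+4},
\]
where $C_1$ is a large constant.

\emph{Step 1: the prior.} Apply the Varshamov-Gilbert lemma \citep[Lemma 2.9]{Tsy} to disjoint bumps of width $\theta$ and height $c\theta^{\beta+1}$. This gives smooth potentials $V_\xi$, $\xi\in\Xi$, with
\[
\|V_\xi\|_{C^{\beta+1}}\le\delta/2,\qquad\log|\Xi|\ge c\theta^{-d},\qquad\|\nabla V_\xi-\nabla V_{\xi'}\|_{L^2}\ge c\theta^\beta\quad(\xi\ne\xi').
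\]
Draw $\xi$ uniformly. For $y$ in the grid $\rho\Z^d/2\pi\Z^d$ and $1\le l\le d$, draw independent variables $\zeta_{y,l}$ uniformly from $[-\sigma,\sigma]$. Set
\[
V_{\xi,\zeta}=V_\xi+\sum_{y,l}\zeta_{y,l}\,\Delta\psi_{y,l}.
\]
The supports have bounded overlap. So the sum is $O(\rho^2)$ in $C^{\beta+1}$, and its gradient is $O(\rho^{\beta+2})=o(\theta^\beta)$. In particular $V_{\xi,\zeta}\in\cV$. By Lemma \ref{lem:reg}(b), the sum moves each trajectory by $O(\rho^2)$.

\emph{Step 2: good initial points.} Fix $\xi$, and in this step compute all trajectories with $V_\xi$. Call $(x_1,\dots,x_N)$ \emph{good} if the $N(M+1)$ points $X^i_{t_j}$ are at mutual distance at least $\rho^{1/2}$, and
\begin{equation}\label{good}
\int_0^T\frac{\rho\,ds}{\rho+|X^{i'}_s-X^i_{t_j}|}\le\rho^{1/8}\quad\text{for all }i,i',j.
\end{equation}
Suppose the $x_i$ are independent with densities at most $C$. For $r\le1$, the probability that $|X_s^{i'}-X^i_t|\le r$ is at most $Cr$ if $i\ne i'$. If $i=i'$, it is at most $Cr/|t-s|$ by Lemma \ref{lem:return}. Taking $r=\rho^{1/2}$, we see that the integral in \eqref{good} has expectation at most
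\[
T\rho^{1/2}+\int_0^T\min\{1,C\rho^{1/2}/|s-t_j|\}\,ds\le C\rho^{1/4}.
\]
By Markov's inequality and a union bound, the configuration fails to be good with probability at most $CN^2M^3\rho^{1/2}+CN^2M\rho^{1/8}=o(1)$. This holds uniformly in $\xi$ and $\zeta$.

\emph{Step 3: the data have a bounded density.} Fix $\xi$ and a good configuration. For each $i$ and each $j\ge1$, select a grid point $y$ nearest to the point $X^i_{t_j}$ of Step 2. The selected points are distinct, and they carry $m$ coefficients $\zeta_{y,l}$. Freeze all the other coefficients. Consider the map from the selected coefficients to the $m$ coordinates of the positions observed at times $t_1,\dots,t_M$.

For every $\zeta$, the field $\nabla\psi_{y,l}$ equals $e_l$ at the position attached to $y$. It vanishes at all the other observed positions, including the initial ones. The bound \eqref{good} persists up to a constant factor when we use the perturbed trajectory and replace $X^i_{t_j}$ by $y$. By Lemma \ref{lem:response}, each entry of the Jacobian matrix therefore differs from that of the identity by $O(\rho^{1/8})$.

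Since $m\rho^{1/8}\to0$, the Jacobian is within $1/2$ of the identity in operator norm on the whole cube $[-\sigma,\sigma]^m$. So the map is injective with determinant at least $2^{-m}$. It sends the uniform law to a law with density at most $\sigma^{-m}$.

The density of the initial points depends on $\zeta$, but is always at most $C^N$. Hence, given $\xi$, the law of the data restricted to good configurations has Lebesgue density at most $C^N\sigma^{-m}$.

\emph{Step 4: counting.} The space of data has volume at most $C^m$. So every estimator $\hat\xi$ satisfies
\[
\PP(\hat\xi=\xi)\le o(1)+\frac{(C/\sigma)^m}{|\Xi|}\le o(1)+\exp\big(Cm\log N-c\theta^{-d}\big).
\]
This is at most $1/2$ when $C_1$ and $N$ are large. Any estimator of the function $\nabla V$ can be rounded to the nearest $\nabla V_\xi$ in $L^2$. Its worst-case squared $L^2$ risk is therefore at least $c\theta^{2\beta}$.

Finally, applying $\hat b$ to translated data gives an estimator at every point of $\Pi^d$. As $\cP$ is translation invariant, its squared $L^2$ risk is at most $(2\pi)^d\sup_\cP\E|\hat b-\nabla V(x)|^2$.
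\end{proof}

\section{Regularity estimates of \texorpdfstring{$v_t$}{vt}}\label{sec:reg}

\begin{lema}\label{lem:reg}
For models satisfying Assumption 1, the following hold.
\begin{enumerate}
\item[(a)] On $[0,T]$ we have $c\le\mu_t\le C$ and $\|v_t\|_{C^1}\le C$.
\item[(b)] For two models, $l\in\{0,1\}$ and $t\le T$, we have $\|D_t\|_{C^l}\le C(\|D_0\|_{C^l}+\|\nabla W\|_{C^l})$.
\item[(c)] If $v_0=v_0^*$, then $|\partial_tv|\le C$ on $[0,T]\times\Pi^d$.
\item[(d)] For $t\in I$ we have $\|v_t\|_{C_*^{\beta+1}}+\|\partial_t\phi_t\|_{C_*^{\beta+2}}\le C$. For each $x$, the map $t\mapsto v_t(x)$ is holomorphic and bounded by $C$ in a fixed complex neighborhood of $I$.
\end{enumerate}
\end{lema}

\begin{proof}
Neither adding a constant to $V$ nor multiplying $u$ by a constant changes $v$. So we may assume $\int V=\int\log u_0=0$. The maximum principle gives $c\le u_t\le C$.

For $t\le T$ we have $\|\nabla e^{t\Delta}F\|_\infty\le Ct^{-1/2}\|F\|_\infty$. By Duhamel's formula and Gronwall's inequality, a solution of $\partial_tz=L_Vz+F$ satisfies
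\[
\|z_t\|_{C^{l+1}}\le C\big(\|z_0\|_{C^{l+1}}+\sup_{s\le T}\|F_s\|_{C^l}\big),\qquad l\in\{0,1\}.
\]
The choices $z=u$, $z=\tilde u-u$ and $z=\partial_tu$ give (a), (b) and (c). In the last case the initial value is a multiple of $L_Vu_0^*$, which is Lipschitz.

The operator $L_V$ is self-adjoint and nonpositive in $L^2(e^{-V})$. So $u_t=e^{tL_V}u_0$ is holomorphic for $\operatorname{Re}t>0$, and $\|L_V^ju_t\|_{L^2}\le C_j$ for all $j$ when $\operatorname{Re}t\ge T/4$. Now apply elliptic estimates to the equations
\[
\Delta(L_V^ju_t)=L_V^{j+1}u_t+\nabla V\cdot\nabla L_V^ju_t.
\]
Finitely many $W^{2,p}$ estimates and Sobolev embeddings bound each $L_V^ju_t$ in $C^{3/2}$. Finitely many Schauder estimates then bound it in $C_*^{\beta+2}$. In particular $\partial_tu$ is bounded, so $|u_t|\ge c$ in a fixed complex neighborhood of $I$. Part (d) follows from $v=-\nabla u/u$ and $\partial_t\phi=L_Vu/u$.
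\end{proof}

\begin{lema}\label{lem:interp}
Consider two models satisfying Assumption 1, and let $A=\sup_{I\times\Pi^d}|D|$. For $t\in I$,
\[
\|D_t\|_{C^1}\le C\|D_t\|_\infty^{\beta/(\beta+1)},\qquad\|\partial_tD_t\|_\infty\le CA\log^3(2+1/A).
\]
\end{lema}

\begin{proof}
By Lemma \ref{lem:reg}(d), the $j$th Littlewood-Paley block of $D_t$ is bounded by $C\min\{\|D_t\|_\infty,2^{-j(\beta+1)}\}$. Multiplying by $2^j$ and summing gives the first bound.

For the second, expand $t\mapsto D_t(x)$ in Chebyshev polynomials on $I$. By analyticity, the $j$th coefficient is at most $C\min\{A,e^{-cj}\}$. The derivative of the $j$th polynomial is at most $Cj^2$ on $I$. Summing over $j$ gives the claim.
\end{proof}

\begin{prop}\label{prop:generic}
The smooth models that satisfy Assumption 2 for some $\lambda>0$ are open and dense among smooth models, in the $C^\infty$ topology.
\end{prop}

\begin{proof}
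Openness follows from Lemma \ref{lem:reg}(b). For density, note that $L_V$ is conjugate to $\Delta-q$ with $q=\frac14|\nabla V|^2-\frac12\Delta V$, and that $e^{-V/2}$ is the ground state. On a compact connected manifold, $\Delta-q$ has only simple eigenvalues for a residual set of smooth $q$ \citep{Alb}. The ground state depends continuously on $q$. So after a small perturbation of $V$, we may assume that $L_V$ has simple spectrum.

The span of its eigenfunctions is dense in $C^\infty$. By compactness, finitely many of them have gradients that span $\R^d$ at every point. Perturb $u_0$ so that its coefficients along these eigenfunctions are nonzero. If $\nabla u_t(x)\cdot e=0$ on $I$, then by analyticity this holds for all $t>0$. Each term of the eigenfunction expansion must then vanish, so $e=0$. Compactness gives $\lambda>0$.
\end{proof}

\section{Technical lemmas}\label{sec:tech}

\subsection{Gluing of eigenfunctions}

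Write $f=(f_0,\dots,f_n)$ for the functions of Section \ref{sec:ref}. Given $H=(H_0,\dots,H_n)$, the linearization of the system $\Delta_kg_k=qg_k$ at $(q,g)=(0,H)$ is
\[
\cT_H(p,w)=(\Delta_kw_k-pH_k)_{0\le k\le n}.
\]
It has one more unknown than equations.

\begin{lema}[Differential right inverse]\label{lem:inverse}
There are an integer $s_*$ and $\varepsilon_*>0$ with the following property. Let $H$ be smooth and real on an open set $\Omega\subset\R^d$, with $\|H-f\|_{C^{s_*}(\Omega)}\le\varepsilon_*$. Then there is a real linear differential operator $\mathcal R_H$ of order at most $s_*$ such that $\cT_H\mathcal R_H=\mathrm{Id}$. Each $C^l$ norm of its coefficients is bounded in terms of finitely many derivatives of $H$.
\end{lema}

\begin{proof}
The formal transpose of $\cT_H$ is
\[
\cT_H^\top\varphi=\Big(-\sum_kH_k\varphi_k,\ (\Delta_k\varphi_k)_k\Big).
\]
Call a linear differential expression in $\varphi$ \emph{derived} if it is obtained by applying a differential operator to $\cT_H^\top\varphi$. We show that $\varphi$ itself is derived. Transposing this identity gives $\mathcal R_H$.

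\emph{Step 1: the case $H=f$.} In this step the operators have smooth periodic complex coefficients. Write $f_k=\sum_{b\in\Lambda_k}c_be^{\mathrm ib\cdot x}$, where $\Lambda_k=\{\pm ke_1,\dots,\pm ke_d\}$ and every $c_b$ is nonzero. Put $P_b(\xi)=\xi\cdot\xi-2b\cdot\xi$. For $b\in\Lambda_l$, the expression
\[
P_b(-\mathrm i\nabla)(e^{\mathrm ib\cdot x}\varphi_l)=-e^{\mathrm ib\cdot x}\Delta_l\varphi_l
\]
is derived.

We use descending induction. Let $k\ge1$, and suppose that $\varphi_l$ is derived for all $l>k$. Then $\sum_{l\le k}f_l\varphi_l$ is derived. Fix $a\in\Lambda_k$, and apply to this sum the product of the commuting operators $P_b(-\mathrm i\nabla)$ over all $b\in\Lambda_0\cup\dots\cup\Lambda_k$ with $b\ne a$. Every term with frequency $b\ne a$ becomes derived. So the remaining term is derived too, and hence so is $F_a(-\mathrm i\nabla)\varphi_k$, where
\[
F_a(\xi)=\prod_{b\ne a}P_b(\xi+a).
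\]

We claim that $\xi\cdot\xi-k^2$ and the polynomials $F_a$, $a\in\Lambda_k$, have no common zero in $\mathbb C^d$. If $\xi\cdot\xi=k^2$, then
\[
P_b(\xi+a)=2(\xi+a)\cdot(a-b).
\]
Choose $a\in\Lambda_k$ that maximizes $a\cdot\operatorname{Re}\xi$. Every $b$ in the product lies in the convex hull of $\Lambda_k$, so $(a-b)\cdot\operatorname{Re}\xi\ge0$. Also $a\cdot(a-b)>0$, because $|b|\le|a|$ and $b\ne a$. Every factor of $F_a(\xi)$ thus has positive real part, which proves the claim.

By the Nullstellensatz, these polynomials generate the unit ideal. So $\varphi_k$ is derived. Finally $\varphi_0$ is derived, because $f_0=1$. We have shown that
\begin{equation}\label{left}
\varphi=\mathcal M\,\cT_f^\top\varphi
\end{equation}
for a differential operator $\mathcal M$, of some order $s_1$. The remaining steps turn this into a condition that is open in $H$, using the classical notion of a system of finite type \citep{Spe}.

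\emph{Step 2: further derived expressions.} For general $H$, let $E_{0,k}$ be multiplication by $H_k$, and put $E_{j+1,k}=\Delta E_{j,k}-E_{j,k}\Delta_k$. By induction, $E_{j,k}$ has order at most $j$. Its part of order $j$ is $\sigma_{j,k}(x,\partial)$, where
\[
\sigma_{j,k}(x,\xi)=(2\xi\cdot\nabla)^jH_k(x).
\]
The expressions $E_j\varphi=\sum_kE_{j,k}\varphi_k$ are derived, since $E_{j+1}\varphi=\Delta E_j\varphi-\sum_kE_{j,k}\Delta_k\varphi_k$.

Now take $H=f$, $x\in\R^d$ and $\xi\in\mathbb C^d\setminus\{0\}$. We claim that the exponential sums $t\mapsto f_k(x+t\xi)$ are linearly independent. Choose $l$ with $|\xi_l|$ maximal. For $k\ge1$, the exponential $e^{\mathrm ik\xi_lt}$ does not occur in $f_0,\dots,f_{k-1}$. Its coefficient in $f_k$ is a nonempty sum with at most one term from each coordinate axis. The moduli of these terms are $\kappa_k/2$ times distinct powers of $\kappa<1/3$, so the sum is nonzero. This proves the claim.

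At most $J=2dn+1$ exponentials occur in total. By the Vandermonde determinant, a combination of them is zero if its derivatives of order less than $J$ vanish at $t=0$. So the matrix $(\sigma_{j,k}(x,\xi))_{j<J,\,k\le n}$ has rank $n+1$. Its maximal minors are homogeneous polynomials in $\xi$ with no common nonzero root. By the Nullstellensatz, their ideal contains all monomials of some degree $s_0$. For a given $s_0$, this says that a certain linear map is onto, which is an open condition in $x$. By periodicity, one $s_0$ works for all $x$.

Suppose that polynomials $Q_0,\dots,Q_n$ satisfy the constant-coefficient system
\begin{equation}\label{symbol}
\sum_k\sigma_{j,k}(x,\partial)Q_k=0\qquad(j<J),
\end{equation}
with $x$ frozen. By Cramer's rule, every maximal minor annihilates every $Q_k$. Hence $\deg Q_k<s_0$.

\emph{Step 3: an injective map on jets.} Put $s=s_0+s_1+1$. Let $S(H,x)$ be the matrix that sends the derivatives of $\varphi$ at $x$ of order at most $s$ to the numbers
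\[
\partial^\alpha\Delta_k\varphi_k(x)\quad(|\alpha|\le s-2),\qquad\partial^\alpha E_j\varphi(x)\quad(|\alpha|+j\le s).
\]
We show that $S(f,x)$ is injective. Take a jet in its kernel. By \eqref{left}, its derivatives of order at most $s-2-s_1=s_0-1$ vanish. If the jet is nonzero, its lowest nonzero homogeneous part $Q$ has some degree $r\in[s_0,s]$. The equations with $|\alpha|+j=r$ give \eqref{symbol} for $j\le r$, and \eqref{symbol} is trivial for $j>r$. This contradicts Step 2.

The entries of $S(H,x)$ are affine functions of the derivatives of $H$ of order at most $s_*=2s$. By periodicity, the smallest singular value of $S(H,x)$ is bounded below whenever $\|H-f\|_{C^{s_*}}$ is small. Then $(S^\top S)^{-1}S^\top$ expresses $\varphi(x)$ as a linear combination of the listed numbers. Each of them is derived, by an operator of order at most $2s$. The bounds on the coefficients follow from this explicit formula.
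\end{proof}

The operator $\mathcal R_H$ does not enlarge supports, but it loses derivatives. In the next proof we apply it only in fresh shells. There the error comes from solutions of $\Delta_kz=0$, so its derivatives are controlled by a supremum norm.

\begin{lema}[Gluing]\label{lem:glue}
Let $\varepsilon$ be small enough. For $0\le k\le n$, suppose that the real function $G_k$ satisfies $\Delta_kG_k=0$ and $|G_k-f_k|\le\varepsilon$ on $\{1/8<|x|<4\}$. Then there are smooth real functions $q,g_0,\dots,g_n$ on $\Omega=\{1/4<|x|<3\}$ such that $\Delta_kg_k=qg_k$ and
\[
(q,g)=(0,G)\ \text{ for }|x|\le1/2,\qquad(q,g)=(0,f)\ \text{ for }|x|\ge5/2.
\]
Moreover, $\|g-f\|_{C^l(\Omega)}\le C_l\varepsilon$ for every $l$, with $C_l$ independent of $G$ and $\varepsilon$.
\end{lema}

\begin{proof}
Let $H=f+\chi(G-f)$, where $\chi$ is a cutoff equal to $1$ on $B_1$ and supported in $B_2$. Interior estimates give $\|H-f\|_{C^l(\Omega)}\le C_l\varepsilon$ for all $l$. So Lemma \ref{lem:inverse} applies with uniform constants. Put
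\[
\Omega_m=\{1/2+2^{-m-1}\le|x|\le5/2-2^{-m-1}\}.
\]
Starting from $(q^0,g^0)=(0,H)$, we construct smooth pairs $(q^m,g^m)$. The functions $q^m$ and $g^m-H$, and the residuals $r^m_k=(\Delta_k-q^m)g^m_k$, will be supported in $\Omega_m$. Write $\varepsilon_m=\|r^m\|_\infty$, so that $\varepsilon_0\le C\varepsilon$.

Assume that $\|q^m\|_\infty$ is below a small constant. With $\Gamma_k$ a real fundamental solution of $\Delta_k$, solve $z_k=\Gamma_k*(q^mz_k-r^m_k)$ on $B_3$ by a Neumann series. Then
\[
(\Delta_k-q^m)z_k=-r^m_k,\qquad\|z\|_\infty\le C\varepsilon_m,
\]
and $\Delta_kz_k=0$ off $\Omega_m$. Choose a cutoff $\chi_m$ supported in $\Omega_{m+1}$, equal to $1$ within distance $2^{-m-3}$ of $\Omega_m$, with $\|\chi_m\|_{C^l}\le C_l2^{ml}$. The residual of $g^m+\chi_mz$ is the commutator $\tilde r=[\Delta,\chi_m]z$. It is supported in $\Omega_{m+1}\setminus\Omega_m$, and interior estimates give $\|\tilde r\|_{C^l}\le C_l2^{m(l+2)}\varepsilon_m$. Define
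\[
(p,w)=-\mathcal R_H\tilde r,\qquad q^{m+1}=q^m+p,\qquad g^{m+1}=g^m+\chi_mz+w.
\]
The pair $(p,w)$ is also supported in $\Omega_{m+1}\setminus\Omega_m$, and
\begin{equation}\label{pw}
\|(p,w)\|_{C^l}\le C_l2^{m(l+s_*+2)}\varepsilon_m.
\end{equation}
On its support, $q^m=0$ and $g^m=H$. Since $\Delta_kw_k-pH_k=-\tilde r_k$, the new residual is
\[
r^{m+1}_k=\tilde r_k+\Delta_kw_k-p(H_k+\chi_mz_k+w_k)=-p(\chi_mz_k+w_k).
\]
Therefore $\varepsilon_{m+1}\le C_*^{m+1}\varepsilon_m^2$ for a constant $C_*\ge1$. The numbers $a_m=C_*^{m+2}\varepsilon_m$ satisfy $a_{m+1}\le a_m^2$. For small $\varepsilon$ we have $a_0\le1/2$, and so $\varepsilon_m\le2^{1-2^m}\varepsilon_0$. By \eqref{pw}, $\|q^{m+1}\|_\infty\le C\varepsilon$ uniformly in $m$, and the induction continues.

It follows that $q^m$ converges in every $C^l$ to a function $q$ with $\|q\|_{C^l}\le C_l\varepsilon$. Also $g^m$ converges uniformly to some $g$ with $\|g-f\|_\infty\le C\varepsilon$. In the limit, $\Delta_kg_k=qg_k$ in the sense of distributions. Outside $\{1/2<|x|<5/2\}$ we have $(q,g)=(0,H)$. Smoothness and the $C^l$ bounds follow from interior estimates for $(\Delta_k-q)(g_k-f_k)=qf_k$.
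\end{proof}

\subsection{Trajectories near the reference model}

\begin{lema}\label{lem:return}
For $V\in\cV$ and $0\le s<t\le T$, the set $\{x:|X_t(x)-X_s(x)|\le r\}$ has Lebesgue measure at most $Cr/(t-s)$.
\end{lema}

\begin{proof}
By \eqref{vstar} and the choice of $\cV$, we have $X_t=\mathrm{Id}+O(\kappa)$ in $C^1$. Let $F(x)$ be the first coordinate of $(X_t(x)-X_s(x))/(t-s)$. Averaging the velocity over $[s,t]$ gives
\[
F(x)=-\kappa a\cos x_1+O(\kappa^2)\quad\text{in }C^1,
\]
for a number $a\in[e^{-T},1]$. The implied constant depends only on $d$ and $T$. Since $\kappa$ is small, $|F|\ge c$ where $|\cos x_1|\ge1/2$. On the two remaining arcs, $|\partial_1F|\ge c$. So on each circle in the direction $e_1$, the set $\{|F|\le r/(t-s)\}$ has length at most $Cr/(t-s)$.
\end{proof}

\begin{lema}[Response to a small bump]\label{lem:response}
Let $d\ge2$ and $V\in\cV$, and let $\psi=\psi_{y,l}$ be as in \eqref{psi}. Let $\eta_t$ be the derivative of $X_t=X_t(x)$ with respect to $V$ in the direction $\Delta\psi$, with $x$ and $u_0=u_0^*$ fixed. Then, for $t\le T$,
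\[
|\eta_t-\nabla\psi(X_t)|\le C\Big(|\nabla\psi(x)|+\rho^{1/2}+\int_0^T\frac{\rho\,ds}{\rho+|X_s-y|}\Big).
\]
\end{lema}

\begin{proof}
Put $b=2v+\nabla V$, $\bar v_t=v_t(y)$ and $\omega=\rho/(\rho+|\cdot-y|)$. By \eqref{ident}, the derivative $w$ of $\phi$ solves
\[
(\partial_t-\Delta+b\cdot\nabla)w=v\cdot\nabla\Delta\psi,\qquad w_0=0.
\]
Hence $z=w+\bar v\cdot\nabla\psi$ solves
\[
(\partial_t-\Delta+b\cdot\nabla)z=(v-\bar v)\cdot\nabla\Delta\psi+\partial_t\bar v\cdot\nabla\psi+b\cdot\nabla^2\psi\,\bar v.
\]
By Lemma \ref{lem:reg}(a) and (c), the right side is $O(1/\rho)$, and $z_0=O(1)$. Both are supported within $C\rho$ of $y$.

We use two standard bounds for the heat kernel $p_t$ of the torus, valid for $t\le T$:
\[
\int_0^T|\nabla p_t(x')|\,dt\le C|x'|^{1-d},\qquad\|\nabla e^{t\Delta}F\|_\infty\le Ct^{-3/4}\|F\|_{L^{2d}}.
\]
Let $z'$ solve the heat equation with the same source and initial value as $z$. Apply the first bound to the source and the second to the initial value. This gives
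\[
|\nabla z'_t|\le C\omega^{d-1}+C\rho^{1/2}t^{-3/4}\le C\omega+C\rho^{1/2}t^{-3/4}.
\]
The remainder $z''=z-z'$ solves $(\partial_t-\Delta)z''=-b\cdot\nabla z''-b\cdot\nabla z'$ with $z''_0=0$. Since $\|\omega\|_{L^{2d}}\le C\rho^{1/2}$, Duhamel's formula yields
\[
\|\nabla z''_t\|_\infty\le C\rho^{1/2}t^{-1/4}+C\int_0^t(t-s)^{-1/2}\|\nabla z''_s\|_\infty\,ds.
\]
By Gronwall's inequality for singular kernels, $\|\nabla z''_t\|_\infty\le C\rho^{1/2}t^{-1/4}$. Altogether, $|\nabla z_t|\le C\omega+C\rho^{1/2}t^{-3/4}$.

Finally, $\dot\eta=(\nabla v)\eta-\nabla w$ along the trajectory, and $\eta_0=0$. So $Z_t=\eta_t-\nabla\psi(X_t)$ satisfies
\[
\dot Z=(\nabla v)Z+(\nabla v)\nabla\psi+\nabla^2\psi\,(\bar v-v)-\nabla z,\qquad Z_0=-\nabla\psi(x).
\]
The second and third terms on the right are $O(\omega(X_t))$. Gronwall's inequality gives the claim.
\end{proof}

\end{document}
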